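# Certifying finite-horizon input-output properties from one noise-free trajectory: Exact conditions and shortest experiments

Claude

*Autonomous unpublished manuscript*

**Abstract.** Koch, Berberich, Köhler and Allgöwer showed that one persistently exciting trajectory decides whether a linear time-invariant system satisfies an integral quadratic constraint (IQC) over a finite horizon $L$. We remove the excitation hypothesis and determine how much data is needed, assuming noise-free measurements and upper bounds $n$ on the order and $\nu$ on the lag. We give a test, consisting of a rank condition and a semidefiniteness condition, that applies to any trajectory. It is sufficient for every multiplier, and necessary under an inertia condition that covers gain, passivity and conic properties. If, in addition, $\nu\ge1$ and some static gain satisfies the IQC strictly, we characterize the inputs that work for all systems and initial states, and we find the exact worst-case experiment lengths. With $m$ inputs, these are $m(n+\nu+1)-1+\min\{L,n+\nu+1\}$ samples for an input fixed in advance and $n+m(\nu+1)-1+\min\{L,\nu+1\}$ samples for an input chosen online. For short horizons, certification takes strictly fewer samples than identification.

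## 1 Introduction

A bound on the gain of a plant, a passivity index, or more generally an integral quadratic constraint (IQC) [12] is often all that a feedback theorem needs to know about the plant. If no model is at hand, one would like to establish such a property from measurements. Two questions then arise: which measurements prove the property, and how short can the experiment be?

For linear time-invariant (LTI) systems, most answers start from the lemma of Willems et al. [20], by which the response to a persistently exciting input spans all trajectories of a given length. It was applied to finite-horizon dissipativity in [11], and the resulting test was reduced to a semidefiniteness condition in [13]. Koch, Berberich, Köhler and Allgöwer [8] extended this condition to IQCs, and quadratic difference forms are treated in [14]. For a system with $m$ inputs, order $n$ and lag at most $\nu$, the theorem of [8] verifies an IQC over $L$ steps if the input is persistently exciting of order $n+\nu+L$. This takes at least
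$$(m+1)(n+\nu+L)-1 \tag{1}$$
samples. For less exciting data, the theorem can refute an IQC but cannot confirm it.

Later work has concentrated on the infinite horizon and on noise [7,19], often in the informativity framework [18]. The closest result is due to van Waarde, Coulson and Padoan [21]. They verify infinite-horizon dissipativity with dynamic supply rates from input-output data that identify the system. For static supply rates with an inertia and a sign condition, they prove that identification is also necessary. Identification itself is well understood: informative data are characterized in [2], shortest online experiments are constructed in [3,17], and persistency of excitation is necessary if the lemma of [20] is to hold for all systems with one input [15].

These results do not settle the finite-horizon problem, because an IQC over $L$ steps depends on only $L$ Markov parameters. Responses can be computed by joining short windows of data [10], and Stevens and Coulson [16] give sufficient conditions under which this succeeds without identification. To our knowledge, neither an exact condition nor the least number of samples was known for finite-horizon IQCs.

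We provide both for noise-free data. In Sec. 3, we give a test that needs no hypothesis on the input. Under an inertia condition on the multiplier, it accepts exactly those trajectories that prove the IQC. In Sec. 4, we show that a property weaker than persistency of excitation of order $n+\nu+1$ makes the test conclusive, and we construct experiments with at most
$$\begin{aligned}
N_{\rm off}&=m(n+\nu+1)-1+\min\{L,\,n+\nu+1\},\\
N_{\rm on}&=n+m(\nu+1)-1+\min\{L,\,\nu+1\}
\end{aligned}\tag{2}$$
samples, for offline and online input design respectively ($\nu\ge1$). If the inertia condition holds and some static gain satisfies the IQC strictly, the excitation property cannot be weakened and neither length can be reduced. For large $L$, the values in (2) are the known lengths for identification, and the new statement is that a finite horizon saves nothing. For $L\le n+\nu$ offline and $L\le\nu$ online, they are strictly smaller. Sec. 5 evaluates them for the benchmark of [8].

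## 2 Problem Formulation

### 2.1 Notation

We write $e_i$ for unit vectors, $\operatorname{col}$ for vertical stacking, and $(a)_+=\max\{a,0\}$. The columns of $X^\perp$ are a basis of $\ker X$. Finite sequences are identified with stacked vectors, and $\sigma$ is the shift, $(\sigma x)_t=x_{t+1}$.

For a sequence $\{x_t\}_{t=0}^{N-1}$, the Hankel matrix $H_k(x)$ has the columns $\operatorname{col}(x_t,\dots,x_{t+k-1})$, $0\le t\le N-k$. If $N<k$, it has no columns and its image is $\{0\}$. The sequence is *persistently exciting of order $k$* if $H_k(x)$ has full row rank.

For a proper rational matrix $\Theta(z)=\sum_{j\ge0}\Theta_jz^{-j}$, let $T_L(\Theta)$ be the lower triangular block Toeplitz matrix with first block column $\operatorname{col}(\Theta_0,\dots,\Theta_{L-1})$. We write $\Theta=O(z^{-L})$ if $T_L(\Theta)=0$.

### 2.2 Setup

A system $G$ is a state-space model
$$x_{t+1}=Ax_t+Bu_t,\qquad y_t=Cx_t+Du_t$$
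with $u_t\in\mathbb R^m$, $y_t\in\mathbb R^p$ and $(C,A)$ observable. It is *minimal* if $(A,B)$ is also controllable. Its order is $n_G$, and its lag $\ell_G$ is the least $\ell\ge0$ for which $\operatorname{col}(C,\dots,CA^{\ell-1})$ has rank $n_G$. Its transfer function is $G(z)=\sum_jg_jz^{-j}$, and we put $\Gamma=\operatorname{col}(I_m,G(z))$.

A *trajectory* is a sequence $w_t=\operatorname{col}(u_t,y_t)$ generated from some initial state. The trajectories of length $L$ with $x_0=0$ form the space
$$\mathcal B_L(G)=\operatorname{im}T_L(\Gamma),\qquad\dim\mathcal B_L(G)=mL.$$

The prior knowledge consists of the bounds $n_G\le n$ and $\ell_G\le\nu$. Since $\ell_G\le n_G\le p\ell_G$, we assume $\nu\le n\le p\nu$ without loss of generality. The case $\nu=n$ means that only the order is bounded, and $n=p\nu$ that only the lag is bounded. We let $\Sigma$ be either the class of all systems within these bounds or, as in [8], the class of the minimal ones. All results hold for both choices.

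The data are one noise-free trajectory $w=\{w_t\}_{t=0}^{N-1}$ of a system in $\Sigma$, with unknown initial state. We denote by $\Sigma_w$ the set of all systems in $\Sigma$ that have $w$ as a trajectory. We identify the left kernel of $H_{k+1}(w)$ with a space of polynomial rows,
$$\mathcal N_k=\{c\in\mathbb R[z]^{1\times(m+p)}:\ \deg c\le k,\ (c(\sigma)w)_t=0\text{ for }0\le t\le N-1-k\}.$$
Both $\mathcal N_k$ and $z\mathcal N_k$ are contained in $\mathcal N_{k+1}$.

We use the classical correspondence between state-space models and row-reduced difference equations.

**Proposition 1** ([6, Ch. 6], [22]). *Let $\ell_1\le\dots\le\ell_p$, and let $\rho_1,\dots,\rho_p\in\mathbb R[z]^{1\times(m+p)}$ satisfy $\deg\rho_i\le\ell_i$. Let the $i$-th row of $Y_0\in\mathbb R^{p\times p}$ consist of the last $p$ entries of the coefficient of $z^{\ell_i}$ in $\rho_i$, and suppose that $Y_0$ is invertible. Then the solutions of*
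$$\rho_i(\sigma)\bar w=0,\qquad i=1,\dots,p,\tag{3}$$
*on $t\ge0$ are the trajectories of a system $G$ with $n_G=\sum_i\ell_i$, $\ell_G=\ell_p$ and $\rho_i\Gamma=0$. Every system arises in this way. It is minimal if and only if $\rho_1(z),\dots,\rho_p(z)$ are linearly independent for every $z\in\mathbb C$.*

Since $Y_0$ is invertible, a finite sequence that satisfies each equation in (3) wherever it is defined can be prolonged to an infinite solution. Hence the data are a trajectory of $G$ if and only if $\rho_i\in\mathcal N_{\ell_i}$ for all $i$.

### 2.3 Certifying Integral Quadratic Constraints

A *multiplier* is a pair $(\Psi,M)$ of a causal stable filter with $m+p$ inputs and a symmetric matrix. For $L\ge1$, put
$$\Pi_L=T_L(\Psi)^\top(I_L\otimes M)T_L(\Psi).$$

**Definition 1** ([8]). A system $G$ satisfies the *$L$-IQC* if, for every $\bar w\in\mathcal B_L(G)$, the signal $r=T_L(\Psi)\bar w$ obeys
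$$\sum_{t=0}^hr_t^\top Mr_t\ge0,\qquad h=0,\dots,L-1.$$

Delaying $\bar w$ shows that the case $h=L-1$ implies the others. The $L$-IQC therefore says that $\Pi_L$ is positive semidefinite on $\mathcal B_L(G)$.

The main theorem of [8] reads as follows in our notation. The parameter called $L$ there is our $L+\nu$, and we use the observation in [8] that $\nu$ need only bound the lag.

**Theorem 1** ([8]). *Let $w$ be a trajectory of a minimal system $G$ with $\ell_G\le\nu$, and let*
$$\mathcal V_L=\{\bar w\in\mathbb R^{(m+p)L}:\ \operatorname{col}(0,\bar w)\in\operatorname{im}H_{\nu+L}(w)\}.$$
**(i)** *If $u$ is persistently exciting of order $n_G+\nu+L$ and $\Pi_L$ is positive semidefinite on $\mathcal V_L$, then $G$ satisfies the $L$-IQC.*

**(ii)** *If $G$ satisfies the $L$-IQC, then $\Pi_L$ is positive semidefinite on $\mathcal V_L$.*

No method can distinguish the systems in $\Sigma_w$ from one another. Following [18], this leads to the next definition.

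**Definition 2.** The data *certify* the $L$-IQC if every system in $\Sigma_w$ satisfies it.

Our necessity statements use the following condition. The sufficiency statements do not.

**Assumption 1.** The matrix $\Pi_1=\Psi(\infty)^\top M\Psi(\infty)$ has at least $p$ negative eigenvalues.

This is a weak form of the inertia conditions in [19,21], imposed only on the feedthrough of the filter. It holds for the $\mathcal L_2$-gain, for input- and output-strict passivity, and for conic relations with a static or dynamic center.

In the following sections, we

- characterize the trajectories that certify an $L$-IQC (Sec. 3),
- characterize the inputs that always produce such trajectories (Sec. 4.1),
- and determine the shortest experiments (Sec. 4.2).

## 3 Exact Data-Based Characterization of System Properties

Our test uses a Hankel matrix whose depth does not depend on $L$. The appropriate depth is $\mu+1$, where
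$$\mu=\max_{G\in\Sigma_w}\ \min\{\nu,\ n-n_G+\ell_G\}.\tag{4}$$
Every $G\in\Sigma_w$ satisfies $\ell_G\le\mu\le\nu$. If $n=p\nu$, and in particular if $p=1$, then $\mu=\nu$, because $n_G-\ell_G\le(p-1)\nu$.

In general, $\mu$ can be computed from the data. For $z\in\mathbb C$, let $d_k(z)$ be the dimension of the complex span of $\{c(z):c\in\mathcal N_k\}$. Let $d_k(\infty)$ be the dimension of the space formed by the last $p$ entries of the $z^k$-coefficients of the rows in $\mathcal N_k$. Put
$$\pi_k=\begin{cases}d_k(\infty)&\text{if $\Sigma$ contains all systems within the bounds,}\\ \min_{z\in\mathbb C\cup\{\infty\}}d_k(z)&\text{if $\Sigma$ contains only the minimal ones.}\end{cases}$$
The minimum over $\mathbb C$ is the number of invariant factors equal to one in the Smith form of a basis of $\mathcal N_k$.

**Proposition 2.** $\displaystyle\mu=\min\Big\{\nu,\ n-\sum_{k=0}^{\nu-1}(p-1-\pi_k)_+\Big\}$.

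For the first class, $\mu$ is the sharpened lag bound of Camlibel and Rapisarda [2]. The minimal class requires a further argument. Both cases are proved in the Appendix.

Let $R_k(z)$ be $z^{-k}$ times a matrix whose rows form a basis of the real vector space $\mathcal N_k$. Thus $R_k$ is a finite impulse response filter read off from the left kernel of $H_{k+1}(w)$. With $W_k=T_L(R_k)^\perp$, the test is
$$\operatorname{rank}T_L(R_k)=pL,\tag{5}$$
$$W_k^\top\Pi_LW_k\succeq0.\tag{6}$$
The first lemma interprets (5). It expresses in matrix form the joining of short windows used in [10,16]. Sequences in $\mathcal B_L(G)$ are extended by zero to negative times.

**Lemma 1.** *Let $G\in\Sigma_w$ and $k\ge\ell_G$. Then $\operatorname{im}W_k\subseteq\mathcal B_L(G)$, and each of the following is equivalent to (5):*

(a) $\operatorname{im}W_k=\mathcal B_L(G)$;

(b) $\operatorname{col}(\bar w_{t-k},\dots,\bar w_t)\in\operatorname{im}H_{k+1}(w)$ *for all $\bar w\in\mathcal B_L(G)$ and $0\le t<L$;*

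(c) $z^{-k}c\,\Gamma=O(z^{-L})$ *for all $c\in\mathcal N_k$.*

**Proof.** The equation $T_L(R_k)\bar w=0$ says that the left kernel of $H_{k+1}(w)$ annihilates the windows $\operatorname{col}(\bar w_{t-k},\dots,\bar w_t)$, $0\le t<L$, of the zero-extended sequence. Equivalently, these windows lie in $\operatorname{im}H_{k+1}(w)$.

Represent $G$ by (3). Since $z^{k-\ell_i}\rho_i\in\mathcal N_k$, any such $\bar w$, preceded by $k$ zeros, satisfies (3) and is a trajectory of $G$. As $k\ge\ell_G$, the state after the zeros vanishes, so $\bar w\in\mathcal B_L(G)$.

Counting dimensions now shows that (5) is equivalent to (a). Both (b) and (c) state that $\mathcal B_L(G)\subseteq\ker T_L(R_k)$, the latter because $T_L(R_k)T_L(\Gamma)=T_L(R_k\Gamma)$. ∎

The second lemma shows that one of the first $L$ Markov parameters is unbounded on $\Sigma_w$ if (5) fails. Rank-one changes of a consistent model, and raising its lag, are also the devices behind the necessity proofs in [2,19,21]. Here we must keep track of which Markov parameter changes first.

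**Lemma 2.** *Suppose that (5) fails for $k=\mu$. Then there are $G\in\Sigma_w$, an index $0\le j<L$ and nonzero vectors $a\in\mathbb R^p$, $b\in\mathbb R^m$ such that, for all but finitely many $\varepsilon\in\mathbb R$, the set $\Sigma_w$ contains a system $G_\varepsilon$ with*
$$G_\varepsilon(z)=G(z)+\varepsilon\,ab^\top z^{-j}+O(z^{-j-1}).\tag{7}$$

**Proof.** Let $G$ attain the maximum in (4), so that $n_G-\ell_G+\mu\le n$, and represent it by (3). By Lemma 1(c), there are $c\in\mathcal N_\mu$, $j<L$ and $b\ne0$ with
$$z^{-\mu}c\,\Gamma=b^\top z^{-j}+O(z^{-j-1}).$$
Subtracting a combination of the rows $z^{\mu-\ell_i}\rho_i$ changes neither this property nor membership in $\mathcal N_\mu$. We may therefore assume that the last $p$ entries of the $z^\mu$-coefficient of $c$ vanish.

Since $c\Gamma\ne0$ and $\rho_i\Gamma=0$, the rows $\rho_1,\dots,\rho_p,c$ are independent over $\mathbb R(z)$. Their values are thus independent outside a finite set $Z\subset\mathbb C$. Choose a real $\alpha\notin Z$ and replace $\rho_p$ by
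$$(z-\alpha)^{\mu-\ell_p}\rho_p-\varepsilon c\ \in\mathcal N_\mu .$$
With the degrees $\ell_1,\dots,\ell_{p-1},\mu$, the matrix $Y_0$ is unchanged. The new rows therefore define a system $G_\varepsilon$ of lag $\mu\le\nu$ and order $n_G-\ell_G+\mu\le n$, which has $w$ as a trajectory.

Suppose that $G$ is minimal. For $z\notin Z$, the new rows are independent whenever $\varepsilon\ne0$. For $z\in Z$, they are independent at $\varepsilon=0$, and hence for all but at most one $\varepsilon$, since their minors are affine in $\varepsilon$. Thus $G_\varepsilon$ is minimal for all but finitely many $\varepsilon$.

Finally, divide each new row by $z$ raised to its degree, and let $Y_\varepsilon(z)=Y_0+O(z^{-1})$ be the last $p$ columns of the resulting matrix. That matrix annihilates $\operatorname{col}(I,G_\varepsilon(z))$ and maps $\Gamma$ to $-\varepsilon e_pz^{-\mu}c\Gamma$. Subtracting gives
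$$Y_\varepsilon(z)\big(G_\varepsilon(z)-G(z)\big)=\varepsilon\,e_p\,z^{-\mu}c\,\Gamma,$$
which is (7) with $a=Y_0^{-1}e_p$. ∎

We can now state the main result.

**Theorem 2.** *Let $w$ be any trajectory of a system in $\Sigma$, let $(\Psi,M)$ be any multiplier, and let $k\ge\mu$, for instance $k=\nu$.*

**(i)** *If (5) and (6) hold, then the data certify the $L$-IQC.*

**(ii)** *If some system in $\Sigma_w$ satisfies the $L$-IQC, then (6) holds.*

**(iii)** *Under Assumption 1, the data certify the $L$-IQC if and only if (5) and (6) hold for $k=\mu$.*

**Proof.** **(i)** By Lemma 1, $\mathcal B_L(G)=\operatorname{im}W_k$ for every $G\in\Sigma_w$. By (6), $\Pi_L$ is positive semidefinite on this space.

**(ii)** This follows from the inclusion $\operatorname{im}W_k\subseteq\mathcal B_L(G)$.

**(iii)** In view of (i) and (ii), it remains to find a system in $\Sigma_w$ that violates the $L$-IQC when (5) fails for $k=\mu$. Take $G$, $j$, $a$, $b$ from Lemma 2. The vectors
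$$\omega=\operatorname{col}(v,\ g_0v+sa),\qquad v\in\mathbb R^m,\ s\in\mathbb R,$$
form a subspace of $\mathbb R^{m+p}$ of dimension $m+1$. By Assumption 1, $\Pi_1$ is negative definite on a subspace of dimension $p$. The two subspaces intersect nontrivially, so $\omega^\top\Pi_1\omega<0$ for some $(v,s)$.

Let $j=0$. The inequality is strict, so after a small change of $(v,s)$ we have $b^\top v\ne0$, and $\varepsilon=s/(b^\top v)$ is not one of the exceptional values in Lemma 2. Started at rest with $\bar u_0=v$, the system $G_\varepsilon$ produces $\bar w_0=\omega$. This violates Definition 1 at $h=0$.

Let $j\ge1$. Start $G_\varepsilon$ at rest and apply
$$\bar u_0=\frac{s\,b}{\varepsilon\,b^\top b},\qquad\bar u_t=0\ \ (0<t<j),\qquad\bar u_j=v.$$
By (7), as $\varepsilon\to\infty$ we have $\bar w_t\to0$ for $t<j$ and $\bar w_j\to\omega$. Consequently,
$$\sum_{t=0}^jr_t^\top Mr_t\ \to\ \omega^\top\Pi_1\omega<0.$$
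Since $j<L$, the system $G_\varepsilon\in\Sigma_w$ violates the $L$-IQC for large $\varepsilon$. ∎

The two conditions have separate roles. Condition (5) does not involve the multiplier. By Lemmas 1 and 2, it holds for $k=\mu$ exactly when the data determine $g_0,\dots,g_{L-1}$. Once it holds, (6) decides every $L$-IQC for the true system. If it fails for $k=\mu$, no method can confirm an $L$-IQC satisfying Assumption 1 from these data.

Theorem 2 contains Theorem 1. Indeed, for $k=\nu$, every window of an element of $\mathcal V_L$ lies in $\operatorname{im}H_{\nu+1}(w)$, so
$$\mathcal V_L\subseteq\operatorname{im}W_\nu\subseteq\mathcal B_L(G).$$
Under the hypothesis of Theorem 1(i), the three spaces coincide by [20], and (5) holds.

The semidefinite program for optimal IQCs in [8] extends in the same way.

**Corollary 1.** *Let $M=\operatorname{diag}(\gamma^2I,-I)$ and $\Psi=\operatorname{col}(\Psi_1,\Psi_2)$, where $\Psi_1=(\Psi_{11}\ \ 0)$, $\Psi_2=(\Psi_{21}\ \ \Psi_{22})$, and $\Psi_{22}(\infty)$ has rank $p$. Put $X_i=T_L(\Psi_i)W_\mu$. If (5) holds for $k=\mu$, then the data certify the $L$-IQC exactly for those $\gamma$ for which the true system satisfies it, namely those with*
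$$\begin{pmatrix}\gamma^2X_1^\top X_1&X_2^\top\\X_2&I\end{pmatrix}\succeq0.$$
*Otherwise, the data certify it for no finite $\gamma$.*

**Proof.** The matrix $\Pi_1$ is negative definite on $\{0\}\times\mathbb R^p$, so Assumption 1 holds. Apply Theorem 2 and take a Schur complement in (6). ∎

The inequality is linear in $\gamma^2$ and in any parameters that enter $\Psi_2$ affinely.

**Remark 1.** Without Assumption 1, deciding whether data certify an $L$-IQC is NP-hard. Take $n=\nu=0$, $m=1$ and the single sample $w_0=0$. Then $\Sigma_w$ consists of all static gains $D\in\mathbb R^p$, whose stacked outputs are $\bar u\otimes D$. Given a symmetric $Q\in\mathbb R^{pL\times pL}$, let $M=\operatorname{diag}(Q,-Q)$, and let $\Psi$ produce
$$r_t=\operatorname{col}(\bar y_{t-L+1},\dots,\bar y_t,\ \bar y_{t-L},\dots,\bar y_{t-1}).$$
The sum for $h=L-1$ telescopes to $(\bar u\otimes D)^\top Q(\bar u\otimes D)$. Certification is thus nonnegativity of an arbitrary biquadratic form, which is NP-hard to decide [1,9].

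**Example 1.** Let $m=p=n=\nu=1$, $u=(0,0,1)$ and $y=(4,2,2)$. The input is not even persistently exciting of order two. We find
$$R_1(z)=\begin{pmatrix}-1&1-\tfrac12z^{-1}\\z^{-1}&0\end{pmatrix},\qquad\operatorname{rank}T_1(R_1)=1,\qquad\operatorname{rank}T_2(R_1)=3.$$
The data certify the gain $\gamma=1$ for $L=1$ and no finite gain for $L=2$. They do not identify the system, since they satisfy $y_{t+1}=\frac12y_t+u_{t+1}+\varepsilon u_t$ for every $\varepsilon$.

## 4 Optimal Experiments for System Properties

We next ask how to obtain data that satisfy (5). Throughout this section, $\nu\ge1$ and
$$K=n+\nu+1.$$
Lower bounds for certification are meaningful only if enough systems satisfy the IQC. The following assumption ensures this, and it is used only for converse statements.

**Assumption 2.** There is a static system $y=D_0u$ such that $\Pi_L$ is positive definite on its trajectories of length $L$.

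One can take $D_0=0$ for a gain bound $\gamma>0$, $D_0=I$ for passivity, and the center for a static cone of positive radius. The worst cases below come from one family of systems. Let $J\in\mathbb R^{n\times n}$ have ones on the superdiagonal and zeros elsewhere.

**Lemma 3.** *Let $\alpha\in(-1,1)$ and $\delta>0$, and let $B\in\mathbb R^{n\times m}$ have a nonzero last row. Under Assumption 2, the system with this $B$ and*
$$A=\alpha I+J,\qquad C=\delta\operatorname{col}\big(e_1^\top,\ e_1^\top J^\nu,\ \dots,\ e_1^\top J^{(p-1)\nu}\big),\qquad D=D_0$$
*is stable and minimal, with order $n$ and lag $\nu$. It satisfies the $L$-IQC for small $\delta$. Each of its trajectories has $\mu=\nu$.*

**Proof.** The only eigenvalue of $A$ is $\alpha$. Its left eigenvectors are the multiples of $e_n^\top$, and $e_n^\top B\ne0$, so $(A,B)$ is controllable.

The row space of $\operatorname{col}(C,\dots,CA^{k-1})$ is spanned by the rows $e_1^\top J^{i\nu+j}$ with $0\le i<p$ and $0\le j<k$. For $k=\nu$ it is the whole space, since $n\le p\nu$. For $k<\nu$ it misses $e_1^\top J^{\nu-1}$, which is nonzero since $\nu\le n$. Hence the lag is $\nu$, and (4) gives $\mu=\nu$.

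Finally, $g_0=D_0$ and the other Markov parameters are proportional to $\delta$. The $L$-IQC for small $\delta$ follows from Assumption 2 by continuity. ∎

### 4.1 Inputs that Work for All Systems

**Definition 3.** An input $u$ is *$L$-terminally exciting of order $K$* if $\operatorname{im}H_K(u)$ contains every vector that vanishes outside its last $\min\{L,K\}$ blocks.

Equivalently, every nonzero polynomial row $f$ of degree less than $K$ that satisfies
$$(f(\sigma)u)_t=0,\qquad0\le t\le N-K,\tag{8}$$
has $\deg f<K-L$. For $L\ge K$ this is persistency of excitation of order $K$. For $L<K$ it is strictly weaker.

**Theorem 3.** *For an input $\{u_t\}_{t=0}^{N-1}$, consider the following statements.*

(a) *$u$ is $L$-terminally exciting of order $K$.*

(b) *For every $G\in\Sigma$ and every initial state, the resulting data satisfy (5) with $k=\nu$.*

(c) *For every stable minimal $G\in\Sigma$ that satisfies the $L$-IQC, and every initial state, the resulting data certify the $L$-IQC.*

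*Then (a) ⇒ (b) ⇒ (c) for every multiplier. Under Assumptions 1 and 2, the three statements are equivalent.*

**Proof.** (a) ⇒ (b). Let $c$ be a polynomial row of degree at most $\nu$. Substituting the system equations gives a vector $\xi$ and a polynomial row $q$ of degree at most $\nu$ such that, along all trajectories of $G$,
$$c(\sigma)w=\xi^\top x+q(\sigma)u,\qquad\text{and}\qquad c\,\Gamma=\xi^\top(zI-A)^{-1}B+q.$$
Let $\chi(z)=z^{n-n_G}\det(zI-A)$. Then $\chi(z)(zI-A)^{-1}$ is polynomial, and $(\sigma I-A)x=Bu$ yields
$$\chi(\sigma)c(\sigma)w=f(\sigma)u,\qquad f=\chi\,c\,\Gamma,\qquad\deg f\le n+\nu.\tag{9}$$
If $c\in\mathcal N_\nu$, the left side vanishes for $0\le t\le N-K$, so $f$ satisfies (8). By (a), either $f=0$ or $\deg f\le n+\nu-L$. Hence
$$z^{-\nu}c\,\Gamma=\frac{f}{z^\nu\chi}=O(z^{-L}),$$
and Lemma 1 gives (5).

(b) ⇒ (c). This follows from parts (ii) and (i) of Theorem 2.

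(c) ⇒ (a). Suppose that (a) fails, so that (8) holds for some $f\ne0$ with $K-L\le\deg f\le n+\nu$. Choose $\alpha\in(-1,1)$ with $f(\alpha)\ne0$ and write
$$f(z)=(z-\alpha)^nq(z)+\sum_{i=1}^n(z-\alpha)^{n-i}\beta_i,\qquad\deg q\le\nu,\quad\beta_i\in\mathbb R^{1\times m}.$$
Since $\beta_n=f(\alpha)\ne0$, Lemma 3 applies to $B=\operatorname{col}(\beta_1,\dots,\beta_n)$. For small $\delta$, it gives a stable minimal $G\in\Sigma$ that satisfies the $L$-IQC.

As $\ell_G=\nu$, the state $x_t$ is a fixed linear function of $w_t,\dots,w_{t+\nu-1}$. Hence there is a row $c$ of degree at most $\nu$ with
$$c(\sigma)w=e_1^\top x+q(\sigma)u=:\theta$$
along all trajectories of $G$. Since $e_1^\top(zI-A)^{-1}B=\sum_i(z-\alpha)^{-i}\beta_i$, the identities (9) hold with $\chi=(z-\alpha)^n$ and the given $f$.

Extend $u$ by zeros. The pair $(e_1^\top,A)$ is observable, so we can choose $x_0$ such that $\theta_0=\dots=\theta_{n-1}=0$. By (8) and (9), it follows recursively that $\theta_t=0$ for $0\le t\le N-1-\nu$. Thus $c\in\mathcal N_\nu$ for these data.

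On the other hand, $z^{-\nu}c\Gamma=f/(z^\nu\chi)$ is not $O(z^{-L})$, because $\deg f>n+\nu-L$. So (5) fails for $k=\nu=\mu$. By Theorem 2(iii), the data do not certify the $L$-IQC, and (c) fails. ∎

Theorem 3 is a finite-horizon counterpart of the universality theorem of Shakouri, van Waarde and Camlibel [15]. It shows in particular that an input which always suffices for one gain bound over $L$ steps suffices for every $L$-IQC.

### 4.2 Shortest Experiments

If outputs are measured during the experiment, they can be used to choose the next input. The following procedure adopts the principle of van Waarde [17] that each sample should increase the rank of the data. Its new feature is that it exhausts the input channels one after another, which allows the last one to be cut short. Write
$$\varphi_t(v)=\operatorname{col}(w_{t-\nu},\dots,w_{t-1},v).$$

**Algorithm 1. Online experiment for the horizon $L$**

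1. Apply $u_0=\dots=u_{\nu-1}=0$ and record the outputs. Set $t=\nu$ and $i=0$.
2. If $\varphi_t(0)\notin\operatorname{span}\{\varphi_\tau(u_\tau):\nu\le\tau<t\}$, apply $u_t=0$. Otherwise, stop if $i=m$, and if $i<m$, increase $i$ by one and apply $u_t=e_i$.
3. Record $y_t$. Stop if $L$ samples have been recorded from the impulse $e_m$ onward, including the impulse itself. Otherwise, increase $t$ by one and return to step 2.

All our lower bounds follow from the next lemma. It uses the fact that the span of a single state trajectory fails to be invariant in at most one direction. For a pair $(F,E)$, let
$$\mathcal X_j=\operatorname{im}\begin{pmatrix}E&FE&\cdots&F^{j-1}E\end{pmatrix},\qquad\mathcal X_0=\{0\}.$$

**Lemma 4.** *Let $s_{t+1}=Fs_t+Eu_t$ with $u_t\in\mathbb R^m$ for $T$ consecutive times $t$. Let $\mathcal S$ be the span of the $s_t$, and $\mathcal Z$ the span of the pairs $(s_t,u_t)$, over these times. If*
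$$\mathcal Z\supseteq\mathcal X_{L-1}\times\mathbb R^m,\tag{10}$$
*then, for every $j\ge0$,*
$$T\ge m+\dim(\mathcal S+\mathcal X_j)-(j+1-L)_+.\tag{11}$$

**Proof.** By (10), $\mathcal Z=\mathcal S\times\mathbb R^m$ and $\mathcal X_{L-1}\subseteq\mathcal S$. In particular, $T\ge m+\dim\mathcal S$, which proves (11) for $j\le L-1$.

Let $s_*$ be the state that follows the last of the $T$ times, and put
$$\mathcal S_i=\mathcal S+\operatorname{span}\{s_*,Fs_*,\dots,F^{i-1}s_*\},\qquad\mathcal S_0=\mathcal S.$$
The matrix $(F\ \ E)$ maps each pair $(s_t,u_t)$ into $\mathcal S_1$. Since these pairs span $\mathcal S\times\mathbb R^m$, we get $F\mathcal S+\operatorname{im}E\subseteq\mathcal S_1$, and therefore $F\mathcal S_i+\operatorname{im}E\subseteq\mathcal S_{i+1}$ for all $i$.

As $\mathcal X_{j+1}=F\mathcal X_j+\operatorname{im}E$, induction gives $\mathcal X_{L-1+i}\subseteq\mathcal S_i$. Hence $\dim(\mathcal S+\mathcal X_{L-1+i})\le\dim\mathcal S+i$, which proves (11) for $j\ge L$. ∎

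**Theorem 4.** *Let $N_{\rm off}$ and $N_{\rm on}$ be given by (2).*

**(i)** *The shortest input that is $L$-terminally exciting of order $K$ has length $N_{\rm off}$. Under Assumptions 1 and 2, no shorter input has property (c) of Theorem 3.*

**(ii)** *For every $G\in\Sigma$ and every initial state, Algorithm 1 stops after at most $N_{\rm on}-(n-n_G)$ samples, and its data satisfy (5) with $k=\nu$. Conversely, under Assumptions 1 and 2, there are a stable minimal $G\in\Sigma$ satisfying the $L$-IQC and an initial state from which no trajectory shorter than $N_{\rm on}$ certifies it, whatever the input.*

**(iii)** *Let Assumption 1 hold. Let $G\in\Sigma$ be minimal, satisfy the $L$-IQC, and obey $n_G-\ell_G\le n-\nu$, which is automatic if $n=p\nu$. Let $\kappa\ge0$ be the least integer with $\operatorname{rank}(B\ \cdots\ A^{\kappa-1}B)=n_G$. Then the shortest trajectory of $G$ that certifies the $L$-IQC, over all inputs and initial states, has length*
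$$N_G=n_G-\kappa+m(\nu+1)-1+\min\{L,\ \kappa+\nu+1\}.\tag{12}$$

**Proof.** **(i)** Take $N=N_{\rm off}$, $u_{iK-1}=e_i$ for $i=1,\dots,m$, and $u_t=0$ otherwise. The columns of $H_K(u)$ are unit vectors. They cover all $K$ positions of the first $m-1$ channels and the last $\min\{L,K\}$ positions of channel $m$. This input satisfies Definition 3.

For the lower bound, apply Lemma 4 to the shift register with state $s_t=\operatorname{col}(u_{t-K+1},\dots,u_{t-1})$, for $K-1\le t\le N-1$. Here (10) is Definition 3, and $\mathcal X_{K-1}=\mathbb R^{m(K-1)}$. With $j=K-1$, (11) reads
$$N-K+1\ge mK-(K-L)_+,$$
that is, $N\ge N_{\rm off}$. The last claim follows from Theorem 3.

For the other two parts, we associate with $G$ the extended state
$$s_t=\operatorname{col}(x_{t-\nu},u_{t-\nu},\dots,u_{t-1})\in\mathbb R^{n_G+m\nu}.$$
It obeys a recursion $s_{t+1}=Fs_t+Eu_t$ in which $E$ is injective and
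$$\mathcal X_{\nu+i}=\operatorname{im}\begin{pmatrix}B&\cdots&A^{i-1}B\end{pmatrix}\times\mathbb R^{m\nu},\qquad i\ge0.\tag{13}$$
Since $\nu\ge\ell_G$, the linear maps $(s_t,u_t)\mapsto\operatorname{col}(w_{t-\nu},\dots,w_t)$ and $(s_t,v)\mapsto\varphi_t(v)$ are injective. Under the first map, the windows in Lemma 1(b) correspond to $\mathcal X_{L-1}\times\mathbb R^m$. Hence (5) with $k=\nu$ is equivalent to (10) for the $T=N-\nu$ times $\nu\le t\le N-1$.

**(ii)** Let $\mathcal Z_t=\operatorname{span}\{(s_\tau,u_\tau):\nu\le\tau<t\}$. Each input applied in step 2 increases $\dim\mathcal Z_t$ by one. For a zero input, this is the condition tested. For the impulse $e_i$, it holds because channel $i$ has not been used before. So the algorithm stops, with
$$N-\nu=\dim\mathcal Z_N\le n_G+m(\nu+1).$$
Let $t_*$ be the time of the impulse $e_m$. Channel $m$ is zero before that time, so $\dim\mathcal Z_{t_*}\le n_G+(m-1)(\nu+1)$. At most $L$ samples are taken from $t_*$ onward. The two bounds together give $N\le N_{\rm on}-(n-n_G)$.

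To prove (10), define $\Phi(s,v)=(Fs+Ev,0)$. Then
$$\mathcal X_{L-1}\times\mathbb R^m=\operatorname{span}\{\Phi^j(0,e_i):\ 0\le j<L,\ 1\le i\le m\}.$$
An impulse $e_i$ is applied at time $t$ only if $(s_t,0)\in\mathcal Z_t$, and so $(0,e_i)\in\mathcal Z_{t+1}$. Thus $\mathcal Z_t$ always contains $(0,u_\tau)$ for all $\tau<t$. It therefore contains $\Phi(s_\tau,u_\tau)=(s_{\tau+1},0)$ for $\nu\le\tau<t-1$. Consequently, $\mathcal Z_t$ is $\Phi$-invariant whenever $(s_t,0)\in\mathcal Z_t$.

If the algorithm stops in step 2, then $\mathcal Z_N$ is invariant and contains every $(0,e_i)$, so (10) holds. Suppose that it stops in step 3. The invariant space $\mathcal Z_{t_*}$ contains $\Phi^j(0,e_i)$ for $i<m$ and $\Phi^j(s_{t_*},0)$, for all $j$. The last $L$ pairs are
$$\Phi^j(s_{t_*},0)+\Phi^j(0,e_m),\qquad0\le j<L.$$
Again (10) follows.

For the converse, take the system of Lemma 3 with $\alpha=0$, $B=e_ne_1^\top$ and small $\delta$, started at $x_0=e_n$. Whatever the input,
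$$x_t\in e_{n-t}+\operatorname{span}\{e_{n-t+1},\dots,e_n\},\qquad0\le t<n,$$
so $x_0,\dots,x_{n-1}$ are independent. If a trajectory of length $N$ certifies the $L$-IQC, then (10) holds by Theorem 2(iii), since $\mu=\nu$. In particular $N>\nu$, and (13) gives
$$\dim(\mathcal S+\mathcal X_\nu)=m\nu+\min\{n,N-\nu\}.$$
With $j=\nu$, (11) becomes
$$N-\nu\ge\min\{n,N-\nu\}+(m-1)(\nu+1)+\min\{L,\nu+1\}.$$
The last term is positive, so the first minimum must equal $n$. This gives $N\ge N_{\rm on}$.

**(iii)** By (4), every trajectory of $G$ has $\mu=\nu$. By Theorem 2, it certifies the $L$-IQC if and only if (10) holds. By (13), $j=\nu+\kappa$ is the first index for which $\mathcal X_j$ is the whole space. For this $j$, (11) gives
$$N-\nu\ge n_G+m(\nu+1)-(\nu+\kappa+1-L)_+,\tag{14}$$
which is $N\ge N_G$.

To attain the bound, bring $(F,E)$ into Brunovský form [4] by state feedback and changes of the state and input coordinates. The result is $m$ decoupled shift registers of lengths $k_1\le\dots\le k_m=\nu+\kappa$, with $\sum_ik_i=n_G+m\nu$. The transformation preserves (10).

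Start from $x_0=0$ with $\nu$ zero inputs, so that $s_\nu=0$. In the new coordinates, for $i=1,\dots,m-1$ in turn, apply a unit impulse to register $i$ followed by $k_i$ zeros. Then apply a unit impulse to register $m$ followed by $\min\{L,k_m+1\}-1$ zeros. As in (i), the resulting pairs are unit vectors whose span contains $\mathcal X_{L-1}\times\mathbb R^m$. Their number is
$$\sum_{i<m}(k_i+1)+\min\{L,k_m+1\},$$
which equals the right side of (14). ∎

The converse in (ii) holds for every input. It therefore also covers randomized designs, and even an experimenter who knows the plant and only wants to produce a certificate. The formulas also show that, however short the horizon, only one of the $m$ input channels benefits from it.

Part (iii) locates the horizon from which certification requires identification.

**Corollary 2.** *Under the hypotheses of Theorem 4(iii), the system $G$ has a trajectory that certifies the $L$-IQC without determining the transfer function if and only if $L\le\nu+\kappa$.*

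**Proof.** By Lemmas 1 and 2, the data determine the transfer function exactly when (10) holds for every horizon. This means that $\mathcal Z$ is the whole space, of dimension $n_G+m(\nu+1)$. For $L>\nu+\kappa$, this follows from (10) and (13). For $L\le\nu+\kappa$, a shortest certifying trajectory has $N_G-\nu<n_G+m(\nu+1)$, so $\mathcal Z$ is a proper subspace. ∎

Thus the necessity of identification, proved in [21] for the infinite horizon, holds in this setting precisely from $L=\nu+\kappa+1$ onward.

## 5 Sample Counts for a High Dimensional Example

The building benchmark studied in [8] has one input, one output and order 48 [5], and the bound $\nu=50$ is used there. The table evaluates the formulas for $n=\nu=50$. The last row is (12) for a minimal system of order 48, for which $\kappa=48$.

| Horizon $L$ | 10 | 50 | 100 | 500 | 1000 |
|---|---|---|---|---|---|
| Test of [8], by (1) | 219 | 299 | 399 | 1199 | 2199 |
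| Persistency of excitation of order $n+\nu+1$ | 201 | 201 | 201 | 201 | 201 |
| Online identification [3,17], worst case | 151 | 151 | 151 | 151 | 151 |
| $N_{\rm off}$ | 110 | 150 | 200 | 201 | 201 |
| $N_{\rm on}$ | 110 | 150 | 151 | 151 | 151 |
| $N_G$ | 60 | 100 | 149 | 149 | 149 |

These numbers refer to exact data and are not simulation results. The shortest experiments may be poorly conditioned, so longer records remain useful when the measurements are noisy.

## 6 Conclusion and Outlook

For noise-free data and known bounds on order and lag, we replaced the excitation hypothesis in the IQC test of [8] by a rank condition on the measured trajectory. The new test is sufficient for all multipliers and exact under an inertia condition, without which the problem is NP-hard in general. Under this condition and strict feasibility for a static gain, we also characterized the inputs that always work and found the least offline and online experiment lengths. We have not addressed how these lengths change with measurement noise, or with further prior knowledge such as a decay rate.

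## A Appendix

We prove Proposition 2. Call a family of rows $\rho_i\in\mathcal N_{\ell_i}$ *admissible* if the vectors formed by the last $p$ entries of their $z^{\ell_i}$-coefficients are independent. If $\Sigma$ is the minimal class, we also require that the values $\rho_i(z)$ be independent for every $z\in\mathbb C$. Let $a_k=\#\{i:\ell_i\le k\}$. For $\ell_i\le k$, both $\rho_i$ and $z^{k-\ell_i}\rho_i$ belong to $\mathcal N_k$. Hence every admissible family satisfies
$$a_k\le\pi_k.\tag{15}$$
The sequence $\pi_k$ is nondecreasing and bounded by $p$.

By Proposition 1, each $G\in\Sigma_w$ is given by an admissible family with $a_\nu=p$, and
$$n_G=\sum_{k=0}^{\nu-1}(p-a_k),\qquad n_G-\ell_G=\sum_{k=0}^{\nu-1}(p-1-a_k)_+.$$
Since $\Sigma_w$ is nonempty, $\pi_\nu=p$. It suffices to construct an admissible family with $a_k=\pi_k$ for all $k\le\nu$. By (15), its system has an order no larger than that of any system in $\Sigma_w$, and so belongs to $\Sigma_w$. It also minimizes $n_G-\ell_G$, and the formula follows from (4).

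We show by induction on $k$ that there is an admissible family of $\pi_k$ rows with $a_j=\pi_j$ for all $j\le k$, starting from the empty family. If minimality is not required, we add rows of $\mathcal N_k$ one at a time, which is possible as long as there are fewer than $d_k(\infty)=\pi_k$ of them.

For the minimal class, let $d$ be the rank of $\mathcal N_k$ over $\mathbb R(z)$. Then $d_k(z)=d$ for all but finitely many $z$, and $d\ge\pi_k$.

*Case 1: $d>\pi_k$.* Suppose that $i<\pi_k$ rows have been chosen. For $z\in\mathbb C$, consider the rows $c$ in the complexification of $\mathcal N_k$ for which
$$c(z)\in\operatorname{span}\{\rho_1(z),\dots,\rho_i(z)\}.$$
They form a subspace of codimension $d_k(z)-i$. This is at least one for all $z$, and at least two for all but finitely many $z$. The algebraic set of all such pairs $(z,c)$ therefore has dimension less than $\dim\mathcal N_k$, and its projection to $c$ lies in a proper algebraic subset.

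Since $d_k(\infty)>i$, the condition on the $z^k$-coefficient excludes only one further proper subspace. A proper algebraic subset cannot contain all real points. So some $c\in\mathcal N_k$ can be added, with degree $k$, and we repeat this until there are $\pi_k$ rows.

*Case 2: $d=\pi_k$.* Here we construct a new family. Let $\mathcal U$ be the space of polynomial rows of degree at most $k$ in the $\mathbb R(z)$-span of $\mathcal N_k$. Rows with independent $z^k$-coefficients are independent over $\mathbb R(z)$, so the $z^k$-coefficients of $\mathcal U$ span at most $d$ dimensions. Since $d_k(\infty)\ge d$, the spaces $\mathcal U$ and $\mathcal N_k$ have the same $d$-dimensional space of $z^k$-coefficients, and each such coefficient is determined by its last $p$ entries.

For $c\in\mathcal U$, choose $\hat c\in\mathcal N_k$ with the same $z^k$-coefficient, as a linear function of that coefficient. Define a linear map $S:\mathcal U\to\mathcal U$ and functionals $\lambda_t$ on $\mathcal U$ by
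$$Sc=z(c-\hat c),\qquad\lambda_t(c)=(c(\sigma)w)_t,\quad0\le t\le N-1-k.$$
The common kernel of the $\lambda_t$ is $\mathcal N_k$, and $\lambda_{t+1}=\lambda_t\circ S$. Since $d\le p<m+p$, the space $\mathcal U$ does not contain all rows of degree at most $k$. Hence
$$0\le\dim\mathcal U-\dim\mathcal N_k<\operatorname{rank}H_{k+1}(w).$$
So $N>k$, and the $N-k$ functionals $\lambda_t$ are linearly dependent. One of them is then a combination of its predecessors, which makes their span invariant under composition with $S$. It follows that $S\mathcal N_k\subseteq\mathcal N_k$.

For $c\in\mathcal N_k$ with $\deg c<k$, this says $zc\in\mathcal N_k$. If $c\in\mathcal N_k$ has degree at most $j\le k$, then $c,zc,\dots,z^{k-j}c$ all lie in $\mathcal N_k$, and so $c\in\mathcal N_j$. Thus
$$\mathcal N_j=\{c\in\mathcal N_k:\deg c\le j\},\qquad j\le k.\tag{16}$$

For $j=0,\dots,k$ in turn, choose rows of $\mathcal N_j$ whose $z^j$-coefficients extend the leading coefficients chosen earlier to a basis of the $z^j$-coefficients of $\mathcal N_j$. This gives $d$ rows $\rho_i\in\mathcal N_{\ell_i}$. By (16) and successive cancellation of leading coefficients, each element of $\mathcal N_j$ is a polynomial combination of the rows with $\ell_i\le j$.

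Taking $j=k$ and using $d_k(z)\ge d$, we see that the values $\rho_i(z)$ are independent for every $z\in\mathbb C$. The leading coefficients are independent and are determined by their last $p$ entries, so the family is admissible. Finally, for $j\le k$ and any $z\in\mathbb C$, we have $\pi_j\le d_j(z)\le a_j$. Together with (15), this gives $a_j=\pi_j$ and completes the induction. ∎
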